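# Structural regularization without coordinates for online multitask learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online multitask learning when neither the experts nor the tasks come with a preferred basis. Tasks are unit vectors in $\mathbb R^K$, predictions are $N\times N$ density matrices, and the comparator factors through an unknown $m$-dimensional space. The diagonal case is the familiar problem of $K$ tasks that share $m$ out of $N$ experts. We show that the whole benefit of sharing survives the loss of coordinates. A polynomial time algorithm has regret $O(\sqrt{T(K\ln m+m\ln N)})$, and a refined form of this bound is optimal however the rounds are divided among tasks that are not too short. When tasks are given by ids, a closed form update also attains the optimal leading constant as $m$ grows.

## 1 Introduction

A learner who faces $K$ interleaved tasks with the same $N$ experts can solve them separately, with regret of order $\sqrt{TK\ln N}$ after $T$ rounds. If $m$ experts suffice for all the tasks, the optimal regret drops to the order of $\sqrt{T\Gamma}$ [1], where

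$$\Gamma=K\ln m+m\ln(N/m).$$

Agarwal, Rakhlin and Bartlett [3] pursued this gain through matrix regularization. They view the comparator as a $K\times N$ matrix that factors as $AB$ through $m$ underlying tasks. They distinguish *spectral* regularizers, which are unchanged by rotations, from *structural* ones, which act on the entries. After considering the von Neumann divergence and setting it aside, they obtain regret $O(\sqrt{KmT\ln N})$ from a structural norm. Koolen, Adamskiy and Warmuth [14] later reached the optimal order efficiently. Their method also relies on coordinates, since it keeps a weight for each pair of a task and an expert.

We ask whether the gain itself depends on the coordinates. Suppose that every direction in $\mathbb R^N$ is an expert, as in online PCA [21], so that the tasks share an unknown subspace in place of an unknown set of columns. Suppose further that a task may be any direction in $\mathbb R^K$. Is the regret still of order $\sqrt{T\Gamma}$?

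The counting argument of [1] does not apply, because the subspace alone has $m(N-m)$ parameters. Efficiency is also in doubt. We will see that finding the best shared subspace is NP-hard already for $m=2$, and there is evidence that sharing cannot be fully exploited in polynomial time in general online convex optimization [5]. Nevertheless the answer is yes, and the tool is the von Neumann divergence, measured from a reference matrix that is learned along with the predictor.

**Summary of results:** Theorem 1 gives a polynomial time algorithm whose regret is bounded in terms of the singular values of the matrix of task vectors, and is always $O(\sqrt{T\Gamma})$. For task ids, Theorem 2 gives regret $\sqrt{T(\Gamma+K)/2}$ with a constant number of $N\times N$ eigendecompositions per round. Theorem 3 shows that the first bound is optimal up to a constant for each profile of task lengths, and that the second is optimal up to a factor $1+o(1)$ as $m\to\infty$. Both lower bounds already hold in the diagonal game.

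## 2 Setup

All matrices are real, and $2\le m\le\min\{K,N\}$ throughout. We write $|x|$ for the Euclidean norm, $\|A\|_1$ for the trace norm and $\preceq$ for the semidefinite order. A density matrix is a positive semidefinite (psd) matrix of trace one. For psd matrices let

$$\varphi(A)=\operatorname{Tr}(A\ln A),\qquad D(A\|B)=\operatorname{Tr}A(\ln A-\ln B),$$

with $D(A\|B)=\infty$ unless the range of $B$ contains that of $A$. We use the following standard facts [9, 22].

* **(F1)** $D$ is jointly convex, positively homogeneous and lower semicontinuous. In particular $D(A+A'\|B+B')\le D(A\|B)+D(A'\|B')$. Taking a partial trace of both arguments does not increase $D$.
* **(F2)** The logarithm and the square root are operator monotone and operator concave. If $A\preceq cB$, then $D(A\|B)\le\operatorname{Tr}(A)\ln c$.
* **(F3)** For symmetric $H,H'$ and psd $Z$ of trace $z>0$, we have $\operatorname{Tr}(ZH)\le z\ln\operatorname{Tr}e^H+\varphi(Z)-z\ln z$ and $\operatorname{Tr}e^{H+H'}\le\operatorname{Tr}(e^He^{H'})$.
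* **(F4)** Density matrices satisfy $D(A\|B)\ge\frac12\|A-B\|_1^2$, so $\varphi$ is 1-strongly convex on them in the trace norm.

### 2.1 Problem specification

> 1: **for** $t=1$ to $T$ **do**
> 2: The adversary reveals a unit vector $x_t\in\mathbb R^K$.
> 3: The learner chooses an $N\times N$ density matrix $W_t$.
> 4: The adversary reveals $X_t$ with $0\preceq X_t\preceq I$, and the learner pays $\operatorname{Tr}(W_tX_t)$.
> 5: **end for**

Figure 1: Online multitask learning without coordinates

We speak of *task ids* when every $x_t$ is a basis vector $e_{k_t}$. Task ids with diagonal losses give the game of [3], which we call the *diagonal game*. Task ids with $X_t=I-z_tz_t^\top$ give $K$ interleaved problems of finding a leading principal component.

### 2.2 Comparator class

The counterpart of a row-stochastic matrix is a *stochastic map* (a quantum channel with real entries),

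$$\Phi(M)=\sum_iG_iMG_i^\top,\qquad G_i\in\mathbb R^{N\times K},\qquad\sum_iG_i^\top G_i=I.$$

It predicts $\Phi(xx^\top)$ on task $x$, and the regret against it is

$$R_T(\Phi)=\sum_{t=1}^T\operatorname{Tr}\big[X_t\big(W_t-\Phi(x_tx_t^\top)\big)\big].$$

A tuple of density matrices $U_1,\dots,U_K$ is identified with the map $M\mapsto\sum_kM_{kk}U_k$. The class $\mathcal S_{\le m}$ of [3] consists of the diagonal tuples that use at most $m$ coordinates. That paper describes relatedness in three ways: by a factorization, by few non-zero columns, and by low rank. Each has a version without coordinates.

* $\mathcal F_m$ contains the compositions $\mathcal B\circ\mathcal A$ of stochastic maps, from dimension $K$ to $m$ and from $m$ to $N$.
* $\mathcal V_m$ contains the tuples whose ranges lie in a common $m$-dimensional subspace.
* $\mathcal L_m$ contains the tuples that span a space of matrices of dimension at most $m$.

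All three contain $\mathcal S_{\le m}$, and $\mathcal V_m\subset\mathcal F_m$. The class $\mathcal F_m$ is invariant under rotations of both $\mathbb R^K$ and $\mathbb R^N$.

For fixed $m$, one can search $\mathcal S_{\le m}$ by listing the sets of $m$ experts. Subspaces allow nothing similar.

**Proposition 1.** *Computing the least cumulative loss of a comparator in $\mathcal V_2$ is NP-hard.*

*Proof.* Given vectors $g_i$, it is NP-hard to approximate $\omega=\max_{|w|=1}\sum_i|g_i^\top w|$ within any constant factor below $\sqrt{\pi/2}$ [8]. Scale so that $|g_i|\le1$ and add a new coordinate $e_0$. For each $i$ create two one-round tasks with losses $(I\pm M_i)/2$, where $M_i=e_0g_i^\top+g_ie_0^\top$.

Compressed to a plane with projection $P$, the matrix $M_i$ has eigenvalues differing by $2|Pe_0||Pg_i|$. The best loss within that plane is therefore $K/2-f(P)$, where $f(P)=|Pe_0|\sum_i|Pg_i|$. Planes through $e_0$ show that $\max f\ge\omega$. Conversely, let $c=|Pe_0|$ and let $v$ be a uniform unit vector in the plane. Then

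$$f(P)=\frac{\pi c}2\,\mathbb E\sum_i|g_i^\top v|\le\frac{\pi c\,\omega}2\,\mathbb E\sqrt{1-(e_0^\top v)^2}\le\frac{\pi\omega}2\,c\sqrt{1-c^2/2}\le\frac{\pi\omega}{2\sqrt2}.$$

Since $\pi/(2\sqrt2)<\sqrt{\pi/2}$, the claim follows. □

## 3 Matrix regularization with a learned reference

### 3.1 A convex relaxation

We represent $\Phi$ by its Choi matrix $J=\sum_{k,l}e_ke_l^\top\otimes\Phi(e_ke_l^\top)$. The Choi matrices are exactly the psd matrices whose $N\times N$ blocks satisfy $\operatorname{Tr}J_{kl}=\delta_{kl}$. For any $C$ with $K$ rows put

$$J[C]=(C\otimes I)^\top J\,(C\otimes I),$$

so that $J[x]=\Phi(xx^\top)$. Let $J^\circ$ have blocks $J^\circ_{kl}=J_{lk}$. The learner works in the compact convex set

$$\mathcal K=\{(J,\sigma):\ J\text{ a Choi matrix},\ \sigma\text{ a density matrix},\ J^\circ\preceq m\,I\otimes\sigma,\ J\preceq m^2I\otimes\sigma\}.$$

As $J^\circ[y]=J[y]$ for vectors $y$, every point of $\mathcal K$ satisfies

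$$J[y]\preceq m\sigma\quad\text{for all unit vectors }y.\tag{1}$$

For diagonal tuples, (1) says that the column maxima sum to at most $m$. It thus replaces the $(\infty,1)$ norm discussed in [3]. The use of a partial transpose to enforce such a condition follows [20].

**Lemma 1.** *For the Choi matrix $J$ of any member of $\mathcal F_m\cup\mathcal L_m$, there is a $\sigma$ with $(J,\sigma)\in\mathcal K$.*

*Proof.* Let $\Phi=\mathcal B\circ\mathcal A$, where $\mathcal A$ is given by matrices $G_i$ and has Choi matrix $J_{\mathcal A}$. Take $w=\sum_ke_k\otimes w_k$, let $M$ have columns $w_k$, and form the $m\times m$ matrices $S_i=G_iM^\top$. Then $\sum_i\|S_i\|_F^2=|w|^2$, so

$$w^\top J_{\mathcal A}^\circ w=\sum_i\operatorname{Tr}(S_i^2)\le|w|^2,\qquad w^\top J_{\mathcal A}w=\sum_i(\operatorname{Tr}S_i)^2\le m|w|^2.$$

Applying $\mathcal B$ to each block preserves the semidefinite order. Hence $\sigma=\mathcal B(I)/m$ works.

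For a tuple in $\mathcal L_m$, choose among the $U_k$ a basis of their span with maximal volume, as in [6]. By Cramer's rule, every $U_k$ has coefficients in $[-1,1]$ in this basis. Enlarge the chosen indices to a set $S$ of size $m$. Then

$$U_k\preceq Z:=\sum_{i\in S}U_i\quad\text{for all }k.\tag{2}$$

Since $J=J^\circ$ is block diagonal, $\sigma=Z/m$ works. □

### 3.2 A divergence with matrix weights

With task ids, it is natural to penalize $\sum_k\lambda_kD(U_k\|\sigma)$ and to learn $\sigma$ as well, much as [4] learns a shared matrix in the Euclidean setting. For task vectors the weights must form a psd matrix $\Lambda=CC^\top$. Define

$$\Psi_\Lambda(J,\sigma)=D\big(J[C]\,\big\|\,C^\top C\otimes\sigma\big).$$

The choice of $C$ does not matter, since two choices padded with zero columns differ by an orthogonal matrix. By (F1) and (F4), $\Psi_\Lambda$ is jointly convex and non-negative. For a unit vector $y$,

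$$\Psi_{\lambda yy^\top}(J,\sigma)=\lambda D(J[y]\,\|\,\sigma).\tag{3}$$

The minimum of $\Psi_\Lambda$ over $\sigma$ is the quantum mutual information of a channel, which is known to be concave in $\Lambda$ [2]. We need to know in addition that the remainder in this inequality is convex.

**Lemma 2.** *If $\Lambda\succeq\Lambda'\succeq0$, then $\Psi_\Lambda$ is the sum of $\Psi_{\Lambda'}$ and a non-negative, jointly convex function.*

*Proof.* The two partial traces of $J[C]$ are $C^\top C$ and $\Phi(\Lambda)$. Therefore

$$\Psi_\Lambda(J,\sigma)=\varphi(J[C])-\varphi(C^\top C)-\operatorname{Tr}\big(\Phi(\Lambda)\ln\sigma\big),$$

and the last term is additive in $\Lambda$. Write $\Lambda'=C_1C_1^\top$ and $\Lambda-\Lambda'=C_2C_2^\top$, and take $C=[C_1\ C_2]$. Put $A=J[C]$ and $G=C^\top C$. Their block diagonal parts are $\bar A=J[C_1]\oplus J[C_2]$ and $\bar G=C_1^\top C_1\oplus C_2^\top C_2$. Since $\ln\bar A$ is block diagonal, $\varphi(A)-\varphi(\bar A)=D(A\|\bar A)$, and likewise for $G$. Thus

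$$\Psi_\Lambda=\Psi_{\Lambda'}+\Psi_{\Lambda-\Lambda'}+\big[D(A\|\bar A)-D(G\|\bar G)\big].$$

The bracket is non-negative because $G,\bar G$ are partial traces of $A,\bar A$. It is convex because $A,\bar A$ are linear in $J$, while $G,\bar G$ do not depend on $J$. □

### 3.3 The algorithm

Let $\Sigma_t=\sum_{s\le t}x_sx_s^\top$ and $\theta_b(\Sigma)=(\Sigma+b^2I)^{1/2}-bI$. Let $b_t$ be the least number of the form $b=2^j$, $j\in\mathbb Z$, with $\operatorname{Tr}\theta_b(\Sigma_t)\le mb$. This number exists and does not decrease with $t$. Taking square roots as in AdaGrad [11], set

$$\Lambda_t=\frac{\Sigma_t^{1/2}}{\sqrt{\ln m}},\qquad\beta_t=\frac{b_t}{\sqrt{\ln N}},\qquad\Theta_t=\frac1{\sqrt{\ln N}}\Big(\theta_{b_t}(\Sigma_t)+\sum_{s<t:\ b_s<b_{s+1}}\theta_{b_s}(\Sigma_s)\Big).$$

The regularizer is

$$\Omega_t(J,\sigma)=\Psi_{\Lambda_t}(J,\sigma)+m\beta_t\,D(\sigma\|I/N)+\Psi_{\Theta_t}(J,I/N).$$

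The first term ties the tasks to $\sigma$, and the second pays for learning $\sigma$. The third lets a few very frequent tasks be learned on their own. With $\ell_t(J)=\operatorname{Tr}(X_tJ[x_t])$ and $F_t=\Omega_t+\sum_{s<t}\ell_s$, the learner plays

$$W_t=J_t[x_t],\qquad(J_t,\sigma_t)\in\operatorname*{argmin}_{\mathcal K}F_t.\tag{4}$$

A minimizer exists by lower semicontinuity.

## 4 Regret analysis

Let $s_1\ge\dots\ge s_K$ be the eigenvalues of $\Sigma_T^{1/2}$, that is, the singular values of $[x_1\cdots x_T]$. Put

$$\tau=\sum_ks_k,\qquad\kappa=\sum_{k\le m}s_k+\Big(m\sum_{k>m}s_k^2\Big)^{1/2}.$$

With task ids, the $s_k^2$ are the lengths of the tasks.

**Theorem 1.** *For every $T$ and every $\Phi\in\mathcal F_m\cup\mathcal L_m$, the learner (4) satisfies*

$$R_T(\Phi)\le4\tau\sqrt{\ln m}+19\kappa\sqrt{\ln N}.$$

*Since $\tau\le\sqrt{KT}$ and $\kappa\le\sqrt{2mT}$, this is $O(\sqrt{T\Gamma})$.*

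The difficulty is that $D(W\|\sigma)$ is not strongly convex in $W$ when $\sigma$ is free to move with $W$. The next lemma shows that, under (1), a moderate penalty on $\sigma$ restores the curvature. Only one task is active in a round, so a single copy of this penalty serves all the tasks.

**Lemma 3.** *Let $\lambda,\beta>0$ and $1/\gamma=1/\lambda+1/\beta$. The function*

$$\lambda D(W\|\sigma)+m\beta\,\varphi(\sigma)-\gamma\,\varphi(W)$$

*is convex on the pairs of density matrices with $W\preceq m\sigma$.*

*Proof.* Suppose first that $W,\sigma\succ0$, and differentiate along $(W+sA,\sigma+sB)$ at $s=0$. Let $L',L''$ be the first two derivatives of $\ln(\sigma+sB)$. By (F2), $L''\preceq0$. Let $a$ be the second derivative of $\varphi(W+sA)$, and put $b=\operatorname{Tr}(AL')$ and $c=-\operatorname{Tr}(WL'')$. The second derivative of $D$ is $a-2b+c$. Joint convexity in the direction $(rA,B)$ gives

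$$r^2a-2rb+c\ge0\quad\text{for all real }r.$$

The second derivative of $\varphi(\sigma+sB)$ is $\operatorname{Tr}(BL')$. By the product rule it also equals $2\operatorname{Tr}(BL')+\operatorname{Tr}(\sigma L'')$. It is therefore $-\operatorname{Tr}(\sigma L'')$, which is at least $c/m$ because $W\preceq m\sigma$. With $r=\lambda/(\lambda+\beta)$, the second derivative of our function is at least

$$\lambda(a-2b+c)+\beta c-\gamma a=(\lambda+\beta)(r^2a-2rb+c)\ge0.$$

For singular pairs, mix with $(I/N,I/N)$ and let the mixing weight tend to zero. Each term converges, since a lower semicontinuous convex function is continuous on segments in its domain. □

Next we bound the cost of the weights. Inverses of singular matrices are taken on their range. Let

$$\nu_t=x_t^\top\Lambda_t^{-1}x_t+\sqrt{\ln N}\;x_t^\top(\Sigma_t+b_t^2I)^{-1/2}x_t.$$

**Lemma 4.** *On $\mathcal K$ we have $0\le\Omega_1\le\dots\le\Omega_T\le2\tau\sqrt{\ln m}+14\kappa\sqrt{\ln N}$. Moreover, $\sum_t\nu_t\le2\tau\sqrt{\ln m}+8\kappa\sqrt{\ln N}$.*

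*Proof.* The sequences $\Lambda_t,\beta_t,\Theta_t$ are non-decreasing by (F2), so $\Omega_t$ is non-decreasing by Lemma 2.

The number $b=b_T/2$ fails the test defining $b_T$. As $\sqrt{s^2+b^2}-b\le\min\{s,s^2/b\}$, this gives

$$mb<\sum_{k\le m}s_k+\frac1b\sum_{k>m}s_k^2.$$

If $mb>\kappa$, then $b^2>\frac1m\sum_{k>m}s_k^2$, and the right side is at most $\kappa$, a contradiction. Hence $mb_T\le2\kappa$.

The terms of $\Theta_T$ involve distinct powers of two, so $\operatorname{Tr}\Theta_T\le2mb_T/\sqrt{\ln N}$. On $\mathcal K$ we have $J\preceq m^2I\otimes\sigma\preceq N^3\,I\otimes(I/N)$. By (F2), the three terms of $\Omega_T$ are at most $2\tau\sqrt{\ln m}$, $\ mb_T\sqrt{\ln N}$ and $6mb_T\sqrt{\ln N}$. This proves the first claim.

Concavity of $A\mapsto\operatorname{Tr}A^{1/2}$ gives, for every $b\ge0$,

$$x_t^\top(\Sigma_t+b^2I)^{-1/2}x_t\le2\operatorname{Tr}\theta_b(\Sigma_t)-2\operatorname{Tr}\theta_b(\Sigma_{t-1}).$$

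For $b=0$, the sum over all rounds is at most $2\tau$. For $b>0$, the sum over the consecutive rounds with $b_t=b$ is at most $2mb$. These last sums add up to at most $4mb_T\le8\kappa$. □

**Proof of Theorem 1.** Fix $t$ and $(J,\sigma)\in\mathcal K$. Put $\Delta=J-J_t$, and define $q\ge0$ by $q^2/2=F_t(J,\sigma)-F_t(J_t,\sigma_t)$. Lemma 5 below shows that

$$\|\Delta[x_t]\|_1\le q\sqrt{5\nu_t}.\tag{5}$$

Since $\Delta[x_t]$ has trace zero and $0\preceq X_t\preceq I$, we have $|\ell_t(J)-\ell_t(J_t)|\le\frac12\|\Delta[x_t]\|_1$. Also $\frac12q^2-\frac12q\sqrt{5\nu_t}\ge-\frac58\nu_t$. Hence

$$\min_{\mathcal K}(F_t+\ell_t)\ge\min_{\mathcal K}F_t+\ell_t(J_t)-\tfrac58\nu_t.$$

By Lemma 4, $F_1\ge0$ and $F_{t+1}\ge F_t+\ell_t$. Summing over $t$ gives, for every $(J,\sigma)\in\mathcal K$,

$$\sum_t\ell_t(J_t)\le\sum_t\ell_t(J)+\Omega_T(J,\sigma)+\tfrac58\sum_t\nu_t.$$

Lemmas 1 and 4 complete the proof. □

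**Lemma 5.** *Inequality (5) holds for every $(J,\sigma)\in\mathcal K$.*

*Proof.* We drop the index $t$. All vectors below lie in the range of $\Sigma$. Suppose that $y$ is a unit vector and $F-\gamma\varphi(J[y])$ is convex on $\mathcal K$. Applying (F4) along the segment from the minimizer to $(J,\sigma)$ gives $q^2\ge\gamma\|\Delta[y]\|_1^2$. We use this in two ways.

First, $\Lambda\succeq\lambda yy^\top$ for $1/\lambda=y^\top\Lambda^{-1}y$. By Lemma 2 and (3), the function $F-\lambda D(J[y]\|\sigma)-m\beta\varphi(\sigma)$ is convex. By (1) and Lemma 3, we may take $1/\gamma=1/\lambda+1/\beta$. Rescaling, we get for $y$ of any length

$$\|\Delta[y]\|_1\le q\,|y|\,n(y),\qquad n(y)^2=y^\top\Lambda^{-1}y+|y|^2/\beta.\tag{6}$$

Second, let $M=\theta_b(\Sigma)/\sqrt{\ln N}$, so that $M\preceq\Theta$. Apply Lemma 2 to the third term of $\Omega$. Since $D(W\|I/N)=\varphi(W)+\ln N$, we get in the same way

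$$\|\Delta[y]\|_1\le q\,|y|\,(y^\top M^{-1}y)^{1/2}.\tag{7}$$

Now put $v=\beta(M+\beta I)^{-1}x$, $\ u=x-v$ and $w=x+u$, and let $g=x^\top\Lambda^{-1}x+|v|^2/\beta$. An eigenbasis of $\Sigma$ diagonalizes both $\Lambda$ and $M$. In this basis the coordinates of $u,v,w$ are at most $1,1,2$ times those of $x$ in absolute value. Consequently

$$|u|\le1,\qquad|v|^2n(w)^2\le4g,\qquad|w|^2n(v)^2\le4g.$$

The same basis shows that $u^\top M^{-1}u+|v|^2/\beta=x^\top(M+\beta I)^{-1}x$, which says that $u^\top M^{-1}u+g=\nu$.

With $y_\pm=w/|w|\pm v/|v|$ we have $|y_+|^2+|y_-|^2=4$ and

$$xx^\top-uu^\top=\tfrac14|w||v|\,(y_+y_+^\top-y_-y_-^\top).$$

The matrix $\Delta[y]$ is linear in $yy^\top$. So (6), the Cauchy–Schwarz inequality and the parallelogram law for $n$ give

$$\|\Delta[x]-\Delta[u]\|_1\le\frac q{\sqrt2}\big(|v|^2n(w)^2+|w|^2n(v)^2\big)^{1/2}\le2q\sqrt g.$$

Adding (7) for $y=u$ yields $\|\Delta[x]\|_1\le q\big((u^\top M^{-1}u)^{1/2}+2\sqrt g\big)\le q\sqrt{5\nu}$. □

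Step (4) minimizes a bounded convex function subject to linear matrix inequalities, with $(I_{KN}/N,I_N/N)$ as a strictly feasible point. The ellipsoid method reaches accuracy $\epsilon$ in time polynomial in $K,N,t$ and $\ln(1/\epsilon)$. By (5), this changes the loss of the round by at most $2\sqrt{\epsilon\nu_t}$. The error does not affect later objectives.

Knowledge of $m$ can be dropped at the cost of a constant factor. Run a copy for each $m=\min\{2^i,K,N\}$, and average the predictions by exponential weights with prior proportional to $i^{-2}$ and rate $t^{-1/2}$. The extra regret against copy $i$ is $O(\sqrt T\ln(i+1))$, which is absorbed because $\tau\ge\sqrt T$. Doubling $m$ at most doubles $\kappa$.

### 4.1 A closed form update for task ids

With task ids we can avoid the convex program and obtain a sharp constant. Put $\alpha=1/m$, and for symmetric $A,Y$ define

$$h(A,Y)=\ln\big(\alpha e^{A+Y}+(1-\alpha)e^A\big)-A.$$

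Task $k$ keeps a record $Y_k$ of its own losses and a summary $H_k$ for the use of the other tasks.

> 1: Set $Y_k=H_k=0$ for all $k$.
> 2: **for** $t=1$ to $T$ **do**
> 3: Receive $k=k_t$ and set $A=\sum_{l\ne k}H_l$.
> 4: Play $W_t=e^{A+Y_k}/\operatorname{Tr}e^{A+Y_k}$.
> 5: Receive $X_t$ and set $c_t=-\ln\operatorname{Tr}\exp(\ln W_t-\eta X_t)$.
> 6: Set $Y_k\leftarrow Y_k-\eta X_t+c_tI$, and then $H_k\leftarrow h(A,Y_k)$.
> 7: **end for**

Figure 2: The closed form learner

If $\sum_lH_l$ is stored, the cost of a round does not depend on $K$.

**Theorem 2.** *With $\eta=\sqrt{8(\Gamma+K)/T}$, the learner of Figure 2 satisfies, for every $U\in\mathcal V_m\cup\mathcal L_m$,*

$$R_T(U)\le\sqrt{T(\Gamma+K)/2}.$$

When all matrices commute, $h(A,Y)$ does not depend on $A$, and Figure 2 is essentially the specialist algorithm of [14]. In general, each summary was computed from a matrix $A$ that has since changed. The next lemma shows that such a summary can only overestimate the potential $\operatorname{Tr}\exp(\sum_lH_l)$, so refreshing it costs nothing.

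**Lemma 6.** *Let $A,B,Y$ be symmetric and let $0\preceq U\preceq Z$. Put $V=Z-U$ and $\chi(U,Z)=\varphi(Z)-\varphi(U)-\varphi(V)$. Then*

$$\operatorname{Tr}\big(Z\,h(A,Y)\big)\ge\operatorname{Tr}(UY)+\operatorname{Tr}(U)\ln\alpha+\operatorname{Tr}(V)\ln(1-\alpha)+\chi(U,Z),\tag{8}$$

$$\operatorname{Tr}e^{B+h(A,Y)}\ge\alpha\operatorname{Tr}e^{B+Y}+(1-\alpha)\operatorname{Tr}e^B.\tag{9}$$

*Proof.* Let $P=\alpha e^{A+Y}$ and $Q=(1-\alpha)e^A$, so that $\ln(P+Q)=A+h(A,Y)$. By (F1),

$$D(Z\|P+Q)\le D(U\|P)+D(V\|Q).$$

After expanding, the term $\operatorname{Tr}(ZA)$ cancels, and (8) remains.

For (9), take $U=\alpha e^{B+Y}$ and $V=(1-\alpha)e^B$. The right side of (8) becomes $\varphi(Z)-\operatorname{Tr}(ZB)$. Thus $\operatorname{Tr}Z(B+h(A,Y))\ge\varphi(Z)$, and (F3) gives $\operatorname{Tr}e^{B+h(A,Y)}\ge\operatorname{Tr}Z$. □

**Proof of Theorem 2.** Let $H=\sum_lH_l$. At the start of each round, every $H_l$ equals $h(A_l,Y_l)$ for some symmetric $A_l$. This holds initially because $h(A,0)=0$.

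Consider a round on task $k$, and mark updated values with primes. The choice of $c_t$ makes $\operatorname{Tr}e^{A+Y_k'}=\operatorname{Tr}e^{A+Y_k}$. By the definition of $h$ and by (9),

$$\operatorname{Tr}e^{H'}=\alpha\operatorname{Tr}e^{A+Y_k}+(1-\alpha)\operatorname{Tr}e^A\le\operatorname{Tr}e^{A+h(A_k,Y_k)}=\operatorname{Tr}e^H.$$

So $\operatorname{Tr}e^H\le N$ at the end of the game.

For $U\in\mathcal V_m$, let $Z$ be the projection on the common subspace. For $U\in\mathcal L_m$, take $Z$ from (2). In both cases $\operatorname{Tr}Z=m$ and $U_k\preceq Z$. By (F2),

$$\chi(U_k,Z)=-D(U_k\|Z)-D(Z-U_k\|Z)\ge-D(U_k\|Z)\ge0.$$

We claim that $\sum_k\chi(U_k,Z)\ge\varphi(Z)$. In the first case $\varphi(Z)=0$. In the second, the indices in $S$ alone contribute at least $\varphi(Z)-\sum_{i\in S}\varphi(U_i)\ge\varphi(Z)$.

Sum (8) over the tasks at the end of the game. Using the claim, the inequality $-(m-1)\ln(1-\alpha)\le1$ and (F3), we obtain

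$$\sum_k\operatorname{Tr}(U_kY_k)\le\operatorname{Tr}(ZH)-\varphi(Z)+K(\ln m+1)\le\Gamma+K.$$

By (F3) and Hoeffding's lemma,

$$c_t\ge-\ln\operatorname{Tr}(W_te^{-\eta X_t})\ge\eta\operatorname{Tr}(W_tX_t)-\eta^2/8.$$

Hence $\sum_k\operatorname{Tr}(U_kY_k)=\sum_t\big(c_t-\eta\operatorname{Tr}(U_{k_t}X_t)\big)\ge\eta R_T(U)-T\eta^2/8$. The choice of $\eta$ finishes the proof. □

The same proof covers $\mathcal F_m$ on task ids if $m\ln m$ is added to $\Gamma$. One takes $Z=\mathcal B(I)$ and uses $\varphi(Z)\le m\ln m$.

### 4.2 Optimality of the bounds

The usual random losses show that both theorems are tight. Let $\mu_n$ be the expected maximum of $n$ independent standard normal variables.

**Theorem 3.** *In the diagonal game, the minimax regret $R_T^*$ against $\mathcal S_{\le m}$ satisfies the following.*

*(a) For any fixed sequence of task ids in which every task occurs at least $\ln N$ times, $R_T^*\ge c\,(\tau\sqrt{\ln m}+\kappa\sqrt{\ln N})$, where $c>0$ is an absolute constant.*

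*(b) If the adversary chooses the task ids, then $\liminf_{T\to\infty}R_T^*/\sqrt T\ge\frac12\big(m\mu_N^2+(K-m)\mu_m^2\big)^{1/2}$.*

*Proof.* Let all diagonal entries of all $X_t$ be independent fair bits. Every learner has expected loss $T/2$.

(a) The expected maximum of $n\ge2$ independent $\pm1$ random walks of length $\ell\ge\ln n$ is at least an absolute constant times $\sqrt{\ell\ln n}$ (see, for example, [16]). Letting each task use the best of the first $m$ experts gives regret of order $\tau\sqrt{\ln m}$.

Alternatively, number the tasks by decreasing length, group them by their index modulo $m$, and give each group its best expert. The length of group $j\in\{1,\dots,m\}$ is at least $s_j^2$. It is also at least $\sum_{i\ge1}s_{im}^2\ge\frac1m\sum_{k>m}s_k^2$. The square roots of the group lengths thus sum to at least $\kappa/2$, which gives regret of order $\kappa\sqrt{\ln N}$. Averaging the two bounds proves (a).

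(b) Give $T_1$ rounds to each of the first $m$ tasks and $T_2$ rounds to each of the others. Using only the losses of the first $m$ tasks, choose $m$ experts that include a best expert for each of them. Every other task uses its best expert in this set. By the central limit theorem, the expected regret is at least

$$(\tfrac12-o(1))\big(m\mu_N\sqrt{T_1}+(K-m)\mu_m\sqrt{T_2}\big).$$

Taking $T_1:T_2=\mu_N^2:\mu_m^2$, up to rounding, proves (b). □

We have $\mu_n^2=(2+o(1))\ln n$, $\ \Gamma=m\ln N+(K-m)\ln m$ and $K\le\Gamma/\ln m$. So with task ids, the minimax regret against $\mathcal V_m$ and against $\mathcal L_m$ is

$$(1+o(1))\sqrt{T\Gamma/2},$$

as it is in the diagonal game. Here $T\to\infty$ first, and the $o(1)$ vanishes as $m\to\infty$, uniformly in $K,N\ge m$.

### 4.3 Comparison with existing results

Efficient algorithms of essentially optimal order for the diagonal game are due to Koolen, Adamskiy and Warmuth [14] and to Christiano [10]. Herbster, Pasteris and Tse [12] add switching within tasks and also treat kernel classes. These results do not cover comparators sharing a subspace under non-commuting losses, and to our knowledge the rate $\sqrt{T\Gamma}$ was not known there even without limits on computation. Christiano asks for extensions to online convex optimization and to side information about the users. Theorem 1 gives an instance of each.

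Theorem 1 also improves on the rate $\sqrt{T\Gamma}$ in the diagonal game when the tasks are unbalanced. If task $k$ has a share of the rounds proportional to $k^{-2}$, the bound is

$$O\big(\sqrt T\,(\ln K\sqrt{\ln m}+\ln m\sqrt{\ln N})\big).$$

In comparison, $\sqrt{T\Gamma}$ grows like $\sqrt K$, and separate learning costs $\sqrt{T\ln N}\,\ln K$.

When tasks arrive one after another, it is enough to mix in past posteriors [1], a device that Warmuth and Kuzmin [21] have used with density matrices. That approach pays for every change of task, whereas here the task may change in every round. General bounds for group and Schatten norms are given in [13]. For group norms they multiply the factor $\ln N$ by the number of tasks, as the bound of [3] does.

Online learning of channels is studied in [7, 18, 19]. For instance, Bansal et al. [7] prove regret $O(K\sqrt{T\ln(KN)})$ against all channels, under more general tests than ours. Any bound that holds against all channels must be at least of order $\sqrt{TK\ln N}$ for large $T$. Theorem 1 replaces $K\ln N$ by $K\ln m+m\ln N$ for channels that factor through dimension $m$.

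Finally, the summary $h(A,Y)$ has the form of a message in quantum belief propagation [15], and Poulin and Hastings [17] use related entropy inequalities to bound free energies. Lemma 6 is a dual form of (F1). The new step is to use it with outdated messages in an adversarial game.

## 5 Conclusion

The benefit of sharing $m$ experts does not depend on a choice of coordinates for either the experts or the tasks. The constraint of few non-zero columns can be replaced by domination by one matrix of trace $m$, and the von Neumann divergence from that matrix yields efficient algorithms with optimal regret. With task ids, even the leading constant agrees with the diagonal game as $m$ grows. For general task vectors we have determined the regret only up to a constant factor, and our algorithm solves a convex program in each round. The sharp constant and a closed form update remain open in that case.
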